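# Externally Valid Policy Choice without a Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Wasserstein-robust treatment policies of Adjaho and Christensen can be learned when their complexity is unrestricted. Characteristics lie in $[0,1]^d$, and individual treatment effects are bounded and observed. (If effects are imputed, the imputation error adds to our upper bounds.) With $n$ observations and a small neighborhood size $\varepsilon$, let $N=n\varepsilon^d\ge1$. For $d=2$, robust welfare can be estimated uniformly over policies at rate $\sqrt{\log\log N/N}$ and no faster. This is also the minimax regret for a class of VC dimension one, which depends on $n$ and $\varepsilon$. Yet minimax regret over *all* policies is of order $N^{-1/2}$, and the unpenalized empirical maximizer attains it. For $d\ge3$ and effects in $\{-1,0,1\}$ the gap is polynomial: the first rate is $N^{-1/d}$, while regret over all policies is $O(N^{-1/d-\kappa})$ for some $\kappa>0$.

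## 1 Introduction

Distribution-free guarantees for treatment choice usually begin by restricting the class of policies (Kitagawa and Tetenov, 2018). Under ordinary welfare this cannot be avoided. With continuous characteristics and no restrictions, no sample is large enough to control worst-case regret (see Stoye, 2009).

Adjaho and Christensen (2026), henceforth AC, evaluate a policy by its lowest welfare over a Wasserstein neighborhood of the experimental population. When outcomes and characteristics may both shift, they give two kinds of guarantee. Their Proposition 4.2 shows that, with bounded characteristics and consistently imputed effects, empirical robust welfare is uniformly consistent over every policy class. It gives no rate. Their Proposition 4.3 gives a rate when a class $\mathcal C^*$, built from distances to the treatment and non-treatment regions, has finite VC dimension. Both results bound regret by the uniform error of the criterion.

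We ask how far these guarantees can be improved. The table gives minimax rates in terms of $N=n\varepsilon^d$. It assumes characteristics in $[0,1]^d$, observed individual effects $\Delta\in[-1,1]$, $\varepsilon\le1/64$ and $N\ge1$.

| | $d=1$ | $d=2$ | $d\ge3$ | $d\ge3$, $\Delta\in\{-1,0,1\}$ |
|---|---|---|---|---|
| Uniform error; regret for the hardest class | $N^{-1/2}$ | $\sqrt{\log\log N/N}$ | $N^{-1/d}$ | $N^{-1/d}$ |
| Regret over all policies | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/d}$ | between $N^{-1/(d-1)}$ and $N^{-1/d-\kappa}$ |

The second and fourth columns are our main results. The upper bounds in the other two are routine entropy calculations.

Section 3 establishes the first row. Its lower bound holds for a class of VC dimension one, so AC's condition on $\mathcal C^*$ cannot be replaced by the usual VC condition.

Section 4 establishes the second row. With two characteristics, AC's estimator has root-$n$ sampling error at fixed $\varepsilon$ without a policy class, a smoothness assumption or a penalty. By the first row, bounding regret by the uniform error cannot prove this. We show instead that nearly optimal policies cannot have a finely divided frontier where many people have much at stake.

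**Related Literature.** Lee and Raginsky (2018) bound Wasserstein-robust excess risk by entropy integrals. In robust policy learning, Kido (2022) imposes an entropy condition on policies, and Luong et al. (2026) obtain minimax rates with finitely many contexts. Leung et al. (2026) prove an oracle inequality and consistency for penalized sieves under Kullback–Leibler neighborhoods.

AC's consistency proof uses only that distance functions are Lipschitz. In the plane, this route cannot give a rate better than $\sqrt{\log n/n}$ (Ajtai, Komlós and Tusnády, 1984). To our knowledge, the exact planar rate for distance functions and the gaps between the two rows are new.

We borrow several ideas. Montasser, Hanneke and Srebro (2019) show that VC dimension one does not ensure proper adversarially robust learning, and we use their device of disjoint exceptional sets. Bungert, García Trillos and Murray (2023) interpret adversarial training as a perimeter penalty, which is related to our regularity argument. Hundrieser, Staudt and Munk (2024) exploit the fact that an infimal convolution inherits the entropy of the function it transforms. Our iterated logarithm arises from an unknown scale, as in Spokoiny (1996). We also use the Whitney decomposition (Stein, 1970) and the checkerboard functions of Roth (1954).

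## 2 Setting

### 2.1 Robust Criterion

Let $\mathcal X=[0,1]^d$ carry the Euclidean norm, and let $\Delta=Y_1-Y_0$. Write $\mathcal P$ for the laws of $(X,Y_0,Y_1)$ with $|\Delta|\le1$ and $\mathbb E|Y_0|<\infty$. Write $\mathcal P_1$ for those with *unit effects*, meaning $\Delta\in\{-1,0,1\}$.

A policy is a Borel map $\tau:\mathcal X\to\{0,1\}$, and $\mathcal T_{\rm all}$ is the set of all policies. Let $h_j(x;\tau)$ be the distance from $x$ to $\{\tau=j\}$, with $h_j=\infty$ if this set is empty.

As in AC's main text, outcomes may be shifted anywhere in $\mathbb R$. Their Proposition 4.1 shows that the lowest welfare over a 1-Wasserstein neighborhood of size $\varepsilon$ is
$$\mathrm{RW}(\tau;P)=\mathbb E_P[Y_0]+\sup_{\eta\ge1}\big\{\mathbb E_P\min\{\Delta+\eta h_1(X;\tau),\ \eta h_0(X;\tau)\}-\eta\varepsilon\big\}.\tag{1}$$
At least one of $h_0,h_1$ vanishes at each point. With $\Delta_\pm=\max\{\pm\Delta,0\}$, we can therefore write
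$$\mathrm{RW}(\tau;P)=\mathbb E_P\min\{Y_0,Y_1\}+\sup_{\eta\ge1}\{\mathbb E_P\,g_{\tau,\eta}(X,\Delta)-\eta\varepsilon\},\tag{2}$$
where
$$g_{\tau,\eta}=\min\{\Delta_+,\eta h_0\}+\min\{\Delta_-,\eta h_1\}\in[0,1].$$
A correctly assigned individual thus contributes the smaller of $|\Delta|$ and $\eta$ times her distance to the frontier.

### 2.2 Estimation and Regret

Given an i.i.d. sample of size $n$, AC's criterion $\mathrm{ERW}_n$ is the sample analogue of (1). It uses an estimate $\bar Y_0$ of $\mathbb E_P[Y_0]$ and imputed effects $\hat\Delta_i$, which we take to lie in $[-1,1]$. Put
$$a_n=\mathbb E\Big[\frac1n\sum_{i=1}^n|\hat\Delta_i-\Delta_i|\Big],\qquad b_n=\mathbb E\big|\bar Y_0-\mathbb E_P[Y_0]\big|.$$
For a class $\mathcal T$, let $\hat\tau\in\mathcal T$ be any measurable choice that maximizes $\mathrm{ERW}_n$ to within $2/n$. The regret of a policy is
$$\mathrm{Reg}(\tau)=\sup_{\tau'\in\mathcal T}\mathrm{RW}(\tau';P)-\mathrm{RW}(\tau;P).$$

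Let $\mathrm{MR}_n(\mathcal T,\mathcal P)$ be the minimax expected regret over $\mathcal P$, among possibly randomized rules that see $(X_i,Y_{0i},Y_{1i})_{i\le n}$ and select a member of $\mathcal T$. Such a rule can take $a_n=0$. It can also simulate any randomized experiment on these individuals, so our lower bounds apply to experimental data.

Throughout, we assume
$$0<\varepsilon\le1/64,\qquad N=n\varepsilon^d\ge1.$$
The positive constants $c,C,\kappa$ depend only on $d$.

## 3 Arbitrary Policy Classes

Define
$$\psi_d(N)=\begin{cases}N^{-1/2},&d=1,\\ \sqrt{\log\log(16N)/N},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}$$

**Proposition 3.1.** *For every $P\in\mathcal P$ and every class $\mathcal T$,*

1. $\mathbb E\sup_{\tau\in\mathcal T}|\mathrm{ERW}_n(\tau)-\mathrm{RW}(\tau;P)|\le a_n+b_n+C\psi_d(N)$;
2. $\mathbb E\,\mathrm{Reg}(\hat\tau)\le2a_n+C\psi_d(N)$.

**Proposition 3.2.** *For each $d$, $n$ and $\varepsilon$ there is a finite class $\mathcal T$, whose treatment regions have VC dimension one, such that $\mathrm{MR}_n(\mathcal T,\mathcal P_1)\ge c\,\psi_d(N)$. Consequently, every estimator of $\mathrm{RW}(\,\cdot\,;P)$ has expected uniform error over $\mathcal T_{\rm all}$ at least $c\,\psi_d(N)$ for some $P\in\mathcal P_1$.*

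To see where the planar rate comes from, tile $\mathcal X$ by squares whose size is comparable to their distance from the frontier. On each square the distance function is determined by its boundary values, so it is no more complex than a function of one variable. A fixed tiling then gives root-$n$ error. But a policy can choose among about $\log N$ square sizes at each location, and the largest of that many standardized errors is of order $\sqrt{\log\log N}$.

**Remark 3.1.** The class in Proposition 3.2 is artificial and varies with $n$, as AC's Proposition 4.3 permits. It shows that, for $d\ge2$, that proposition fails if the VC dimension of $\mathcal C^*$ is replaced by that of the treatment regions. The regret bound concerns rules that must select from the class.

**Remark 3.2.** All our lower bounds use populations with $Y_0=0$, so they owe nothing to partial identification. In such populations, the treated arm of a trial with constant assignment probability is a sample with observed effects.

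## 4 Unrestricted Policies

Call $\mathcal T$ *editable* if it is closed under resetting a policy to $0$, or to $1$, on a closed axis-parallel cube. The class $\mathcal T_{\rm all}$ is editable. So is the class of all finite decision trees, with weak or strict splits.

### 4.1 Bounded Effects

**Proposition 4.1.** *Let $d=2$ and let $\mathcal T$ be editable. For every $P\in\mathcal P$,*
$$\mathbb E\,\mathrm{Reg}(\hat\tau)\le4a_n+\frac{C}{\varepsilon\sqrt n}.$$

**Proposition 4.2.** *For every $d$, $\mathrm{MR}_n(\mathcal T_{\rm all},\mathcal P)\ge cN^{-1/\max\{d,2\}}$.*

Together with Proposition 3.1, these results give
$$\mathrm{MR}_n(\mathcal T_{\rm all},\mathcal P)\asymp(n\varepsilon^d)^{-1/\max\{d,2\}},$$
with no logarithm in any dimension. Since $\mathrm{MR}_n$ is nonincreasing in $n$, it vanishes along a sequence $\varepsilon_n\le1/64$ if and only if $n\varepsilon_n^d\to\infty$.

The extra factor in Section 3 comes from individuals whose $|\Delta|$ far exceeds $\eta$ times their distance to the frontier. Suppose many of them live in a region that the frontier crosses densely. Giving everyone there the same treatment would assign at least half of them correctly, with a much larger margin. A nearly optimal policy in an editable class cannot leave many such gains unused.

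### 4.2 Unit Effects

For $d\ge3$, the proof of Proposition 4.2 uses very small nonzero effects. Binary outcomes rule these out, and the same reasoning then improves the exponent.

**Proposition 4.3.** *Let $d\ge3$. There is $\kappa>0$ such that*

1. *for every editable $\mathcal T$ and every $P\in\mathcal P_1$, $\ \mathbb E\,\mathrm{Reg}(\hat\tau)\le4a_n+CN^{-1/d-\kappa}$;*
2. $\mathrm{MR}_n(\mathcal T_{\rm all},\mathcal P_1)\ge cN^{-1/(d-1)}$.

Proposition 3.2 also concerns $\mathcal P_1$. Over the same populations, then, learning the best of all policies is polynomially easier than learning the best member of a certain class of VC dimension one. Our $\kappa$ is small, and we do not determine the exact exponent.

### 4.3 Empirical Implementation

For $\mathcal T_{\rm all}$, the conflict graph of Bhagoji, Cullina and Mittal (2019) can be adapted to compute $\hat\tau$. Fix $\eta$. For each $i$ and each integer $1\le k\le n|\hat\Delta_i|$, take the open ball of radius $k/(n\eta)$ about $X_i$, labeled by the sign of $\hat\Delta_i$. Join two balls if they intersect and have opposite labels.

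The balls on which a policy agrees with the label form an independent set of size $\sum_i\lfloor ng_{\tau,\eta}(X_i,\hat\Delta_i)\rfloor$. Conversely, given an independent set, the policy that treats the union of its positive balls agrees with all of its labels. The graph is bipartite, so a largest independent set is found by a minimum cut. Searching over $\eta\in[1,2/\varepsilon]$ in steps of $1/n$ maximizes $\mathrm{ERW}_n$ to within $2/n$, in time polynomial in $n$, $d$ and $1/\varepsilon$.

## 5 Conclusion

With bounded characteristics and bounded, observed effects, robustness to shifts in characteristics can take the place of a restriction on policies. At a fixed neighborhood size it yields root-$n$ minimax regret over all policies exactly when $d\le2$. Two questions remain outside our results: the exact exponent for unit effects when $d\ge3$, and the best dependence on the imputation error $a_n$.

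## Appendix A: Proofs

### A.1 Preliminaries

Write $Pf$ and $P_nf$ for the population and sample means of $f(X,\Delta)$, using the true effects. *Entropy* means the log covering number in the supremum norm. All classes below are separable in that norm, so their suprema are measurable. We use three standard facts.

**(F1)** For $L\ge1$, the $L$-Lipschitz maps $[0,1]^k\to[0,1]$ have entropy at most $C_k(L/u)^k$ at radius $u\le1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** Suppose the functions in $\mathcal G$ are bounded by $B$ and vanish outside an event of probability $p$. Suppose their entropy at radius $uB$ is at most $Au^{-q}$ for $u\le1$, where $A\ge1$ and $q\ne2$. Then, with $\bar q=\max\{q,2\}$,
$$\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|\le C_qB\,p^{1-1/\bar q}(A/n)^{1/\bar q}.$$
Indeed, if $k$ observations fall in the event, Dudley's truncated entropy integral bounds the expected symmetrized sum by $C_qBk^{1-1/\bar q}A^{1/\bar q}$. Jensen's inequality in $k$ gives the claim.

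**(F3)** If $|g|\le B$ and $Pg^2\le\sigma^2$ on $\mathcal G$, then $Z=\sup_{\mathcal G}|(P_n-P)g|$ satisfies $Z\le C(\mathbb EZ+\sigma\sqrt{t/n}+Bt/n)$ with probability at least $1-e^{-t}$ (Bousquet, 2002).

Because $0\le g_{\tau,\eta}\le1$, the population and sample suprema over $\eta$ are attained in $[1,1+1/\varepsilon]\subset[1,2/\varepsilon]$. For the same reason, we may assume in upper bounds that $N$ exceeds a large constant. We cover $[1,2/\varepsilon]$ by intervals $[\lambda,2\lambda]$, with $\lambda\in\{1,2,4,\dots\}$ and $\lambda\le2/\varepsilon$. Put
$$N_\lambda=n/\lambda^d\ge2^{-d}N.$$

The two constant policies have $g_{\tau,\eta}=\Delta_\pm$. They add at most $2n^{-1/2}$ to each expected supremum, so we omit them from the deviation bounds below.

For nonconstant $\tau$, let $m=h_0+h_1$. Since $\mathcal X$ is convex, $m$ is the distance to the nonempty frontier $\overline{\{\tau=0\}}\cap\overline{\{\tau=1\}}$. In particular, $m$ is 1-Lipschitz.

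Dyadic cubes of each size are taken to partition $\mathcal X$. Call a dyadic cube $Q$ of side $\ell_Q$ *clear* if $m\ge\ell_Q$ on $Q$. Subcubes of clear cubes are clear. On a cube that is not clear, $m\le(1+\sqrt d)\ell_Q$. On a clear cube, $\tau$ is constant, $g_{\tau,\eta}=\min\{\Delta_\pm,\eta m\}$ with a fixed sign, and
$$m(x)=\min_{y\in\partial Q}\{m(y)+\|x-y\|\},\qquad x\in Q.\tag{3}$$
This holds because the segment from $x$ to a nearest frontier point crosses $\partial Q$.

### A.2 Proofs for Section 3

#### Upper bounds

Let $d=2$. Let $\ell_*\in(n^{-1/2}/2,n^{-1/2}]$ be a power of two, and let $\mathcal D$ be the dyadic squares of side at least $\ell_*$. Let $\mathcal W(\tau)$ be the maximal clear squares in $\mathcal D$. They are disjoint. Each has a parent that is not clear, so $\ell_Q\le m\le5\ell_Q$ on $Q\in\mathcal W(\tau)$. Outside their union, $m\le3n^{-1/2}$. Define
$$u_Q=\frac{|\Delta|}{\lambda\ell_Q},\qquad r_Q=\max\{1,\log_2u_Q\},\qquad \Pi_\lambda(\tau)=\sum_{Q\in\mathcal W(\tau)}\ell_Q\sqrt{P[1_Q\log r_Q]},$$
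where $1_Q$ is the indicator of $X\in Q$.

**Lemma A.1.** *Let $d=2$. There is a random variable $T_\lambda\ge0$ with $\mathbb ET_\lambda\le CN_\lambda^{-1/2}$ such that, for all nonconstant $\tau$ and all $\eta\in[\lambda,2\lambda]$,*
$$|(P_n-P)g_{\tau,\eta}|\le T_\lambda+CN_\lambda^{-1/2}\,\Pi_\lambda(\tau).$$

**Proof.** For $Q\in\mathcal D$, let $Z_Q$ be the supremum of $|(P_n-P)(g_{\tau,\eta}1_Q)|$ over $\eta\in[\lambda,2\lambda]$ and all $\tau$ with $Q\in\mathcal W(\tau)$. An empty supremum is zero. Put $w_Q=1_Q\min\{1,u_Q^2\}$ and $v_Q=Pw_Q$. These functions satisfy $g_{\tau,\eta}1_Q\le10\lambda\ell_Q\sqrt{w_Q}$.

On $\{X\in Q,u_Q\le1\}$ they equal $\Delta_+$ or $\Delta_-$. On $\{X\in Q,u_Q>1\}$, (3) shows that they are determined to accuracy $Cu\lambda\ell_Q$ by the sign, by $\eta/\lambda$ to accuracy $u$, and by $m|_{\partial Q}$ to accuracy $u\ell_Q$. Applying (F1) to the four edges, the corresponding entropy is at most $C/u$. A variance bound on the first event and (F2) on the second give $\mathbb EZ_Q\le C\lambda\ell_Q\sqrt{v_Q/n}$.

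By (F3), there are variables $U_Q\ge0$ with $\Pr(U_Q>t)\le e^{-t}$ and
$$Z_Q\le C\lambda\ell_Q\Big(\sqrt{v_Q(1+U_Q)/n}+U_Q/n\Big).$$
Let $B_Q=P[w_Q(U_Q-2\log r_Q)_+]$, where $U_Q$ is held fixed in the integral. Then
$$v_QU_Q\le2P[1_Q\log r_Q]+B_Q,\qquad\mathbb EB_Q\le P[w_Qr_Q^{-2}].$$
Along the squares containing a given point, $u_Q$ doubles from one level to the next. Hence $\sum_Qw_Qr_Q^{-2}\le C$ pointwise, and $\mathbb E\sum_{\mathcal D}B_Q\le C$.

Both $\sum_{\mathcal W(\tau)}\ell_Q^2$ and $\sum_{\mathcal W(\tau)}v_Q$ are at most one. By Cauchy–Schwarz,
$$\sum_{\mathcal W(\tau)}Z_Q\le\frac{C\lambda}{\sqrt n}\Big(1+\Pi_\lambda(\tau)+\Big(\sum_{\mathcal D}B_Q\Big)^{1/2}\Big)+\frac{C\lambda}n\sum_{\mathcal D}\ell_QU_Q.$$
The last term has mean at most $C\lambda/\sqrt n$, since $\sum_{\mathcal D}\ell_Q\le4\sqrt n$. Outside the squares of $\mathcal W(\tau)$ we have $0\le g_{\tau,\eta}\le6\lambda/\sqrt n$. Collect the terms that do not involve $\tau$ into $T_\lambda$. ∎

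**Proof of Proposition 3.1.** Both $g_{\tau,\eta}$ and the integrand in (1) are 1-Lipschitz in $\Delta$, and they differ by $\Delta_-$. Both parts therefore follow from
$$\mathbb E\sup_{\tau,\ \eta\le2/\varepsilon}|(P_n-P)g_{\tau,\eta}|\le C\psi_d(N).$$

For $d\ne2$, apply (F1) to the functions $\min\{1,\eta h_j\}$. Then apply (F2) with $A=C\varepsilon^{-d}$ and $q=d$.

For $d=2$, we have $u_Q\le2\sqrt{N_\lambda}$ on $\mathcal D$. Cauchy–Schwarz gives $\Pi_\lambda(\tau)\le C\sqrt{\log\log N_\lambda}$. By Lemma A.1, the range $[\lambda,2\lambda]$ contributes at most $C\psi_2(N_\lambda)$. These contributions sum to at most $C\psi_2(N)$. ∎

#### Lower bounds

Let $\mathcal K=[0,1/4]^d$. For a law $\nu$ of $(X,\Delta)$ on $\mathcal K\times\{0,1\}$ and a closed set $S$, write $L_\nu(S)=\mathbb E_\nu[\Delta\operatorname{dist}(X,S)]$. With $e_1$ the first coordinate vector, define $P_\nu\in\mathcal P_1$ by $Y_0=0$ and
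$$(X,\Delta)\sim\tfrac12\delta_{(e_1/2,\,1)}+\tfrac14\delta_{(3e_1/4,\,1)}+\tfrac14\nu.$$

**Lemma A.2.** *Let $\mathcal S$ be a finite family of nonempty closed subsets of $\mathcal K$, each within distance $\varepsilon$ of every point of $\mathcal K$. Fix a reference law $\nu_0$ and $\zeta>0$. There are policies $(\tau_S)_{S\in\mathcal S}$, of VC dimension at most one, such that for all $\nu$ and $S$,*
$$\Big|\mathrm{RW}(\tau_S;P_\nu)-\frac5{16}-\frac{L_\nu(S)-L_{\nu_0}(S)}{16\varepsilon}\Big|\le\zeta.$$

**Proof.** Form $\tilde S$ by adding to $S$ the points $(\frac12+4\varepsilon)e_1$ and $(\frac34+\varepsilon-L_{\nu_0}(S))e_1$. Consider treating everyone outside $\tilde S$. The objective in (2) is
$$\tfrac12\min\{1,4\varepsilon\eta\}+\tfrac14\min\{1,\eta(\varepsilon-L_{\nu_0}(S))\}+\tfrac14\mathbb E_\nu[\Delta\min\{1,\eta\operatorname{dist}(X,S)\}]-\eta\varepsilon.$$
Its slope is at least $\varepsilon$ below $\eta=1/(4\varepsilon)$ and at most $-\varepsilon/2$ above. Evaluating it there gives the stated value with no error.

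Now replace the sets $\tilde S$ by pairwise disjoint finite subsets of $\mathcal X$, each within Hausdorff distance $\zeta\varepsilon/2$ of the original. Since $\Delta\ge0$, only $h_0$ matters, and robust welfare changes by at most $\zeta$. Pairwise disjoint sets cannot shatter two points, and neither can their complements. ∎

A sample from $P_\nu$ can be simulated from a sample of the same size from $\nu$, and $\zeta$ is arbitrary. So it suffices to find a problem in which any rule that chooses $S\in\mathcal S$ from $n$ draws of $\nu$ falls short of $\max_S(L_\nu-L_{\nu_0})(S)$ by $c\,\varepsilon\psi_d(N)$ on average.

**Proof of Proposition 3.2.**

*Step 1: one scale.* Let $q=\lceil1/\varepsilon\rceil$ if $d\le2$, and $q=\lceil n^{1/d}\rceil$ otherwise. Divide $\mathcal K$ into $M=q^d$ cells of side $\ell=1/(4q)\le\varepsilon/4$. Put $\alpha=\frac14\min\{1,\sqrt{M/n}\}$, so that
$$\alpha\ell/\varepsilon\ge cN^{-1/\max\{d,2\}}.\tag{4}$$

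Draw $\xi$ uniformly from $\{\pm1\}^M$. An observation consists of the center $X$ of a uniformly chosen cell $k$ and a sign $\sigma$ with mean $\alpha\xi_k$. Two sample laws that differ in one $\xi_k$ have Kullback–Leibler divergence at most $4n\alpha^2/M\le1/4$. By Pinsker's inequality,
$$\text{every estimator of }\xi\text{ makes at least }M/4\text{ errors in expectation.}\tag{5}$$

Let $\nu$ be the law of $(X,(1+\sigma)/2)$, and let $\nu_0$ be the same law with $\alpha=0$. For $t\in\{0,1\}^M$, let $S_t$ be $\mathcal K$ minus the interiors of the cells with $t_k=1$. Then
$$(L_\nu-L_{\nu_0})(S_t)=\frac{\alpha\ell}{4M}\sum_kt_k\xi_k.$$
By (5), the expected shortfall is at least $\alpha\ell/16$. By (4), this proves the regret bound for $d\ne2$, and for $d=2$ with $N$ bounded.

*Step 2: a hidden scale.* Let $d=2$ and let $N$ be large. Set $J=\lfloor\frac14\log_2N\rfloor$ and $a=\frac12\sqrt{\log J}$. Choose a power of two $\ell_0\in(\varepsilon/2,\varepsilon]$. In the rest of the proof, $Q$ ranges over dyadic squares in $\mathcal K$ of side $2^{-j}\ell_0$, $0\le j<J$.

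Let $\chi_Q$ equal $\pm1$ on the four quadrants of $Q$ in a checkerboard pattern, and zero elsewhere. Let the variables $\xi_Q$ be independent, equal to $1$ and $-1$ with probability $1/(2J)$ each, and zero otherwise. Take $\Delta=1$. Let $X$ be uniform on $\mathcal K$ under $\nu_0$, and let $\nu$ have $\nu_0$-density
$$f=\prod_Q(1+\alpha_Q\xi_Q\chi_Q),\qquad\alpha_Q=\frac a{\sqrt{n\nu_0(Q)}}=\frac a{4\ell_Q\sqrt n}.$$

Along any chain of nested squares, $\sum\alpha_Q\le aN^{-1/4}/2\le1/2$. All partial products therefore lie in $(0,2]$. Let $f_Q$ be the constant value on $Q$ of the product over its strict ancestors. Telescoping gives
$$f-1=\sum_Q\alpha_Qf_Q\xi_Q\chi_Q,\tag{6}$$
which also shows that $f$ is a density. Let $\mathcal S$ consist of the sets obtained from $\mathcal K$ by deleting the interiors of a disjoint family of quadrants of such squares. This family meets the conditions of Lemma A.2.

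*Step 3: the value when $\xi$ is known.* Call $Q$ *leading* if $\xi_Q\ne0$ and $\xi$ vanishes on all its strict ancestors. From each leading square, delete the two quadrants where $\xi_Q\chi_Q=1$.

Given that $Q$ is leading and given its sign, $f$ has conditional mean $1+\alpha_Q$ on those quadrants. The distance to the boundary of a square of side $b$ has Lebesgue integral $b^3/6$ over the square. Thus
$$\mathbb E\max_{S}(L_\nu-L_{\nu_0})(S)\ge\sum_Q\Pr(Q\text{ leading})\frac{\alpha_Q\ell_Q\nu_0(Q)}{24}=\frac{a\,[1-(1-1/J)^J]}{96\sqrt n}\ge\frac a{200\sqrt n}.\tag{7}$$

*Step 4: the value when $\xi$ is unknown.* The likelihood factors over $Q$, so the $\xi_Q$ remain independent given the data. With $\Lambda_\pm=\prod_i(1\pm\alpha_Q\chi_Q(X_i))$, their posterior means are
$$\bar\xi_Q=\frac{\Lambda_+-\Lambda_-}{2J\bar\Lambda},\qquad\bar\Lambda=1-\frac1J+\frac{\Lambda_++\Lambda_-}{2J}\ge\frac12.$$

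Given $\xi$, the number $n_Q$ of observations in $Q$ is binomial with success probability $f_Q\nu_0(Q)\le2\nu_0(Q)$. It is independent of $\xi_Q$. Given $n_Q$, the signs $\chi_Q(X_i)$ of these observations have density $\bar\Lambda$ relative to fair coin tosses. Under fair tosses, $\Lambda_\pm^2$ has mean $(1+\alpha_Q^2)^{n_Q}$. Since $(\Lambda_+-\Lambda_-)^2\le\Lambda_+^2+\Lambda_-^2$,
$$\mathbb E\bar\xi_Q^2\le J^{-2}\,\mathbb E(1+\alpha_Q^2)^{n_Q}\le J^{-2}e^{2a^2}=J^{-3/2}.\tag{8}$$

Let $\phi_Q(x)=\int_0^{x_1}\chi_Q(t,x_2)\,dt$. This is a tent function of $x_1$ times a Haar function of $x_2$. It is supported on $Q$ and bounded by $\ell_Q$. Distinct $\phi_Q$ are orthogonal, because they have different Haar factors or disjoint supports. For any 1-Lipschitz $u$, integration by parts gives $\int u\chi_Q\,d\nu_0=-\int(\partial_1u)\phi_Q\,d\nu_0$. Bessel's inequality then yields
$$\sum_Q\frac{(\int u\chi_Q\,d\nu_0)^2}{\ell_Q^2\,\nu_0(Q)}\le1.\tag{9}$$

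Let $\hat S$ be any data-based choice, and take $u=\operatorname{dist}(\cdot,\hat S)$. Posterior independence gives $|\mathbb E[f_Q\xi_Q\mid\text{data}]|\le2|\bar\xi_Q|$. By (6), (8), (9), Cauchy–Schwarz and $\sum_Q\nu_0(Q)=J$,
$$\mathbb E(L_\nu-L_{\nu_0})(\hat S)\le\frac a{2\sqrt n}\Big(\sum_Q\nu_0(Q)\,\mathbb E\bar\xi_Q^2\Big)^{1/2}\le\frac{aJ^{-1/4}}{2\sqrt n}.$$
For large $N$, comparison with (7) leaves a shortfall of at least $a/(400\sqrt n)\ge c\,\varepsilon\psi_2(N)$.

Finally, maximizing an estimate of $\mathrm{RW}$ over the finite class gives regret at most twice the uniform error of the estimate. This proves the last claim. ∎

### A.3 Proofs for Section 4

Fix an editable class $\mathcal T$, and define
$$s=s(\tau,\eta)=\sup_{\tau'\in\mathcal T}Pg_{\tau',\eta}-Pg_{\tau,\eta}.$$

**Lemma A.3.** *Suppose a random variable $T$ satisfies $|(P_n-P)g_{\tau,\eta}|\le T+s(\tau,\eta)/2$ for all $\tau\in\mathcal T$ and $\eta\in[1,2/\varepsilon]$. Then $\mathbb E\,\mathrm{Reg}(\hat\tau)\le2\mathbb ET+4a_n+4/n$.*

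**Proof.** Let $\hat\eta$ attain the supremum in $\mathrm{ERW}_n(\hat\tau)$. Put $V=\sup_{\tau\in\mathcal T,\eta}(Pg_{\tau,\eta}-\eta\varepsilon)$ and $D=V-(Pg_{\hat\tau,\hat\eta}-\hat\eta\varepsilon)$. Then $D$ bounds both $\mathrm{Reg}(\hat\tau)$ and $s(\hat\tau,\hat\eta)$. For any fixed $(\tau,\eta)$, the definition of $\hat\tau$ gives
$$D\le T+\frac D2+V-(P_ng_{\tau,\eta}-\eta\varepsilon)+\frac2n\sum_i|\hat\Delta_i-\Delta_i|+\frac2n.$$
Take expectations, and then the infimum over $(\tau,\eta)$. ∎

For a cube $R$, let $2R$ be its closed concentric double and $3R$ its open concentric triple, both intersected with $\mathcal X$.

**Lemma A.4.** *Let $\tau\in\mathcal T$ be nonconstant. Let $\mathcal F$ be a family of dyadic cubes of side $\ell$ whose triples are disjoint, with $m\le\ell/4$ on each triple. Then*
$$\sum_{R\in\mathcal F}P\big(X\in R,\ |\Delta|\ge\eta\ell/2\big)\le\frac{4s}{\eta\ell}+\frac4\ell\sum_{R\in\mathcal F}P\big[m\,1_{3R}\,1_{\Delta\ne0}\big].$$

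**Proof.** For each $R$, find the more likely sign of $\Delta$ on the event $\{X\in R,|\Delta|\ge\eta\ell/2\}$. Reset $\tau$ on $2R$ to the treatment that this sign favors. Call the resulting policy $\tau'\in\mathcal T$. On at least half of the probability of each such event, $g_{\tau',\eta}\ge\eta\ell/2$. Also, $g_{\tau,\eta}\le\eta m1_{\Delta\ne0}$ everywhere.

Let $x$ lie outside all the triples, and let $y\in2R$. The segment from $y$ to $x$ leaves $3R$ at a point $z$ with $\|y-z\|\ge\ell/2$ and $m(z)\le\ell/4$. Hence
$$m(x)\le\ell/4+\|x-z\|<\|x-y\|.$$
Nothing within distance $m(x)$ of $x$ has been reset, so $g_{\tau',\eta}\ge g_{\tau,\eta}$ at $x$. The claim now follows from $Pg_{\tau',\eta}-Pg_{\tau,\eta}\le s$. ∎

**Lemma A.5.** *Let $d=2$, let $\tau\in\mathcal T$ be nonconstant, and let $\eta\in[\lambda,2\lambda]$. Then $\Pi_\lambda(\tau)\le C(1+s\sqrt{N_\lambda})^{1/2}$.*

**Proof.** For integers $k\ge1$, put
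$$\Sigma_k=\sum_{Q\in\mathcal W(\tau)}\ell_Q\sqrt{P(X\in Q,\ u_Q\ge2^k)}.$$
For $r\ge1$ we have $\log r\le\sum_{i\ge0}1\{r>2^i\}$. Hence $\Pi_\lambda(\tau)\le\sum_{i\ge0}\Sigma_{2^i}$, and it suffices to show
$$\Sigma_k\le Ck^{-1/8}(1+s\sqrt{N_\lambda})^{1/2}.\tag{10}$$
Set $\theta=k^{-1/4}/4$. Call $R\in\mathcal D$ *crowded* if $m\le\theta\ell_R$ on $3R$.

*Step 1: crowded squares hold few large effects.* The crowded squares of side $\ell$ split into nine families with disjoint triples. Since $\lambda\ge\eta/2$, Lemma A.4 gives
$$\sum_{R\text{ crowded},\ \ell_R=\ell}P(X\in R,\ |\Delta|\ge\lambda\ell)\le\frac{36s}{\lambda\ell}+36\,P\Big[\frac m\ell\,1_{m\le\theta\ell}\Big].$$
Let $E$ be the event that $X$ lies in some crowded $R$ with $\ell_*/\theta\le\ell_R\le|\Delta|/\lambda$. Sum the display over dyadic $\ell\ge\ell_*/\theta$. Both sums on the right are geometric, so
$$P(E)\le C\theta(1+s\sqrt{N_\lambda}).\tag{11}$$

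*Step 2: the other squares near the frontier have bounded total area.* Let $\mathcal R$ be the squares of $\mathcal D$ that are neither clear nor crowded. For $R\in\mathcal R$, choose $y\in3R$ with $m(y)>\theta\ell_R$. Let $D_R$ be the part of $\mathcal X$ within distance $\theta\ell_R/2$ of $y$. Its area is at least $c\theta^2\ell_R^2$, and $\theta\ell_R/2\le m\le4\ell_R$ on it.

A given point therefore lies in some $D_R$ for at most $C\log(1/\theta)$ side lengths. For each side length it lies in at most $C$ of these sets. Integrating over $\mathcal X$ gives
$$\sum_{R\in\mathcal R}\ell_R^2\le C\theta^{-2}\log(1/\theta)\le C\theta^{-3}.\tag{12}$$

*Step 3: combining the bounds.* A square $Q$ contributes to $\Sigma_k$ only if $2^k\ell_Q\le1$. It then has at least $k$ strict ancestors, none of them clear.

Suppose one of its $k$ nearest ancestors, $R$, is crowded. Since $m\ge\ell_Q$ on $Q$, we have $\theta\ell_R\ge\ell_Q\ge\ell_*$. Thus $\{X\in Q,u_Q\ge2^k\}\subset E$. By Cauchy–Schwarz, such squares contribute at most $\sqrt{P(E)}$ in total.

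Otherwise all $k$ of these ancestors lie in $\mathcal R$. The squares $Q$ are disjoint, so by (12) those of this second kind have total area at most $C\theta^{-3}/k$. They contribute at most $(C\theta^{-3}/k)^{1/2}$. With (11) and our choice of $\theta$, this gives (10). ∎

**Proof of Proposition 4.1.** For $\eta\in[\lambda,2\lambda]$, Lemmas A.1 and A.5 give
$$|(P_n-P)g_{\tau,\eta}|\le T_\lambda+CN_\lambda^{-1/2}+C\big(sN_\lambda^{-1/2}\big)^{1/2}\le T_\lambda+C'N_\lambda^{-1/2}+s/2.$$
The sum over $\lambda$ of $T_\lambda+C'N_\lambda^{-1/2}$ has mean at most $CN^{-1/2}$. Apply Lemma A.3. ∎

**Proof of Proposition 4.2.** Use the cells and the pair $(X,\sigma)$ from Step 1 of the proof of Proposition 3.2. Put $w=8\varepsilon$, $b=\ell/(2w)\le1$ and $Y_0=0$. With probability $1/2$, draw $(X,\sigma)$ and set $\Delta=b\sigma$. With probability $1/4$ each, set $(X,\Delta)=(x_\pm,\pm1)$, where $x_\pm=(\frac34\pm w)e_1$.

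If both $x_\pm$ are correctly assigned, then $h_0(x_+)+h_1(x_-)\le2w$. By concavity, their contribution to $Pg_{\tau,\eta}$, minus $\eta\varepsilon$, is at most
$$\tfrac12\min\{1,\eta w\}-\eta w/8\le\tfrac38.$$
If either is wrongly assigned, the same quantity is at most $1/4$. Cell $k$ contributes at most $b(1+\alpha)/(4M)$ if its center is assigned according to $\xi_k$, and at most $b(1-\alpha)/(4M)$ otherwise.

Now treat $\{x_1\ge3/4\}$ and the cells with $\xi_k=1$. At $\eta=1/w$, this policy attains the bound $3/8$ and the larger bound in every cell. So each wrongly assigned center costs at least $b\alpha/(2M)$ in regret. By (5), expected regret is at least $b\alpha/8$. Now use (4). ∎

**Proof of Proposition 4.3, part 1.** Fix $\lambda$, a nonconstant $\tau\in\mathcal T$ and $\eta\in[\lambda,2\lambda]$. Put $\gamma=1-1/d$ and $p_R=P(X\in R,\Delta\ne0)$. For dyadic $\ell$, define
$$H(\ell)=\sum_{R\text{ not clear},\ \ell_R=\ell}\ell\,p_R^{\gamma}.$$
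For any family of cubes, Hölder's inequality gives
$$\sum\ell_Rp_R^\gamma\le\Big(\sum\ell_R^d\Big)^{1/d}\Big(\sum p_R\Big)^\gamma.\tag{13}$$
In particular, $H\le1$.

*Step 1: $H$ contracts.* Choose $\theta\le1/16$ with $\rho_1:=(1-4^{-d})^{1/d}+(32\theta)^\gamma<1$. Then choose an integer $t\ge2$ with $(1+\sqrt d)2^{-t}\le\theta$. Put $\rho=\max\{\rho_1,(1-2^{-td})^{1/d}\}<1$. All three depend only on $d$.

Let $R$ be a cube of side $\ell\le1/\lambda$ that is not clear. We bound the contribution of its subcubes to $H(2^{-t}\ell)$. Fix a dyadic subcube $R'$ of side $\ell/4$ with $3R'\subset R$. There are three cases.

- If $m(y)>\theta\ell$ for some $y\in R$, the subcube of side $2^{-t}\ell$ containing $y$ is clear. By (13), the contribution is at most $\rho\ell p_R^\gamma$.
- If $p_{R'}\le32\theta p_R$, apply (13) separately inside and outside $R'$. The contribution is again at most $\rho\ell p_R^\gamma$.
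- Otherwise, call $R$ *bad*.

Apply Lemma A.4 to the cubes $R'$ with $R$ bad. Its threshold on $|\Delta|$ is $\eta\ell/8\le1$, so under unit effects its left side is $\sum p_{R'}$. Hence
$$32\theta\sum_{\rm bad}p_R\le\frac{16s}{\lambda\ell}+16\theta\sum_{\rm bad}p_R,$$
that is, $\sum_{\rm bad}p_R\le s/(\theta\lambda\ell)$. By (13),
$$H(2^{-t}\ell)\le\rho H(\ell)+C\big(s/(\lambda\ell)\big)^\gamma.$$
Iterating from $\ell=1/\lambda$ gives, for $\omega=2^{-kt}$ with $k\ge0$ an integer,
$$H(\omega/\lambda)\le\rho^k+C(s/\omega)^\gamma.\tag{14}$$

Take the largest $k$ with $\omega\ge N_\lambda^{-1/(4d^2)}$, and from now on set $\ell=\omega/\lambda$. Then $\rho^k\le CN_\lambda^{-\kappa_0}$ for some $\kappa_0=\kappa_0(d)>0$. Also, $n\ell^d=N_\lambda\omega^d\ge N_\lambda^{1-1/(4d)}$.

*Step 2: clear cubes.* Restrict $g_{\tau,\eta}$ to the union of the clear cubes of side $\ell$. By (3), the restricted function is determined by $\eta$, by which cubes are clear and how they are treated, and by $\min\{1,\eta m\}$ on their faces. Approximating $\eta/\lambda$ and these face values to accuracy $u$ approximates the function to accuracy $Cu$.

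Since $\eta\ell\le2$, (F1) bounds the entropy of all such restricted functions by $C\ell^{-d}u^{-(d-1)}$. Apply (F2) with $q=d-\frac12>2$. Their expected uniform deviation is at most $C(n\ell^d)^{-1/(d-1/2)}$.

*Step 3: the remaining cubes.* For each cube $R$ of side $\ell$, let $Z_R$ be the supremum of $|(P_n-P)(g_{\tau,\eta}1_R)|$ over $\eta\in[\lambda,2\lambda]$ and all $\tau$ for which $R$ is not clear. These functions are bounded by $C\omega$, and by (F1) they have entropy at most $Cu^{-d}$ at radius $u\omega$. By (F2),
$$\mathbb EZ_R\le C\omega n^{-1/d}p_R^\gamma=CN_\lambda^{-1/d}\,\ell p_R^\gamma.$$

Replacing one observation changes $Z_R$ by at most $1/n$, and only if the old or the new observation lies in $\{X\in R,\Delta\ne0\}$. The Efron–Stein inequality gives $\operatorname{Var}Z_R\le p_R/n$. Consequently,
$$\sum_{R\text{ not clear}}Z_R\le CN_\lambda^{-1/d}H(\ell)+\sum_{\text{all }R}|Z_R-\mathbb EZ_R|,$$
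and the last sum has mean at most $(n\ell^d)^{-1/2}$.

*Step 4: conclusion.* Insert (14). By Young's inequality,
$$CN_\lambda^{-1/d}(s/\omega)^\gamma\le s/2+C'N_\lambda^{-1}\omega^{1-d}\le s/2+C'(n\ell^d)^{-1}.$$
We obtain $|(P_n-P)g_{\tau,\eta}|\le T'_\lambda+s/2$, where $T'_\lambda\ge0$ does not depend on $(\tau,\eta)$ and
$$\mathbb ET'_\lambda\le CN_\lambda^{-1/d-\kappa_0}+C(n\ell^d)^{-1/(d-1/2)}\le CN_\lambda^{-1/d-\kappa}.$$
Here $\kappa=\min\{\kappa_0,\ 1/(d(4d-2))\}$. Sum over $\lambda$ and apply Lemma A.3. ∎

**Proof of Proposition 4.3, part 2.**

*Step 1: the population.* Put $w=20\varepsilon/3$. Stack $I=\lfloor1/(4w)\rfloor$ slabs of height $4w$ along the last coordinate of $\mathcal X$. On the middle hyperplane of each slab, place a grid of $q^{d-1}$ *test points* with spacing $\ell=1/q$, where
$$q=\big\lceil\max\{(4n/I)^{1/(d-1)},\ 1/w\}\big\rceil.$$
There are $M=Iq^{d-1}\ge4n$ test points, and $cN^{-1/(d-1)}\le\ell/w\le1$.

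Let $Y_0=0$. Give test point $k$ mass $1/(5M)$ and effect $\xi_k$, where the $\xi_k$ are independent fair signs. Place one atom at distance $w$ directly above it, with effect $1$, and one at distance $w$ directly below it, with effect $-1$. Each of these atoms has mass $2/(5M)$.

*Step 2: an upper bound for any policy.* Fix $(\tau,\eta)$ and put $v=\eta w-1$, so that $\eta\varepsilon=\frac3{20}(1+v)$. Let $c_k$ indicate that test point $k$ is correctly assigned. Let $z_k\in[0,\infty]$ be the value of $\eta(h_0+h_1)$ there.

One of its two atoms favors the treatment opposite to the one assigned at the test point. That atom has $g_{\tau,\eta}\le(1+v-z_k)_+$. So $M$ times the contribution of the three points to $Pg_{\tau,\eta}$ is at most
$$\tfrac25+\tfrac25\min\{1,(1+v-z_k)_+\}+\tfrac15c_k\min\{1,z_k\}.$$
This is at most $\frac45+\frac15v$ if $v<0$, and at most $\frac45+\frac15c_kv$ if $v\ge0$. Hence, if $\sum_kc_k\le3M/4$, the supremum in (2) is at most $13/20$.

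*Step 3: a better policy.* Treat the upper half of each slab and not the lower half. Then reset the policy according to $\xi_k$ on the open ball of radius $\ell/2$ about test point $k$. At $\eta=1/(w-\ell/2)$, the outer atoms have $g_{\tau,\eta}=1$, and the test points have $g_{\tau,\eta}\ge\eta\ell/2=v$. The objective is at least
$$\frac{13}{20}+\frac v{20}\ge\frac{13}{20}+\frac\ell{40w}.$$

At most $M/4$ test points appear in the sample, so any rule has $\mathbb E\sum_kc_k\le5M/8$. By Markov's inequality, $\sum_kc_k\le3M/4$ with probability at least $1/6$. Expected regret is therefore at least $\ell/(240w)\ge cN^{-1/(d-1)}$. ∎

## References

Adjaho, C. and T. Christensen (2026). Externally valid policy choice. arXiv:2205.05561, version of November 25, 2026.

Ajtai, M., J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4, 259–264.

Bhagoji, A. N., D. Cullina and P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *Advances in Neural Information Processing Systems* 32.

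Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Bungert, L., N. García Trillos and R. Murray (2023). The geometry of adversarial training in binary classification. *Information and Inference* 12, 921–968.

Hundrieser, S., T. Staudt and A. Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 60, 824–846.

Kido, D. (2022). Distributionally robust policy learning with Wasserstein distance. arXiv:2205.04637.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Lee, J. and M. Raginsky (2018). Minimax statistical learning with Wasserstein distances. *Advances in Neural Information Processing Systems* 31.

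Leung, C. H., Y. Huang, Y. Li and Q. Wu (2026). Policy learning under distribution shift with infinite-dimensional policy classes: An application to consumer credit allocation. arXiv:2612.14820.

Luong, K., T. Nguyen, H. Ta, T. Q. Dam and H. T. Tran (2026). Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654.

Montasser, O., S. Hanneke and N. Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *Conference on Learning Theory*.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24, 2477–2498.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics* 151, 70–81.

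van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
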